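# Anomalous clique detection in sparse networks using egonets of pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how to decide whether a large sparse network hides a small anomalous clique, and how to name its members. For an Erdős–Rényi network with $n$ nodes and edge probability $p$, the egonet test of Sengupta (2018) is known to succeed when the clique size $m$ is much larger than $np^{3/2}$ and $\sqrt{\log n}$. The classical methods whose cost is close to the number of edges need $m$ of order $\sqrt{np}$. We propose a test built on egonets of pairs of nodes. It has level $\alpha$ in finite samples, and it recovers the clique exactly once $m\to\infty$ and $m\ge Kp\sqrt{n\log n}$. If also $m\ge(np)^{1/3}$, fast matrix multiplication makes its running time almost linear. At every polynomial sparsity the test therefore passes the $\sqrt{np}$ scale by a power of $n$ in almost linear time, and a polynomial gain remains without fast multiplication. The guarantees extend to every independent-edge background whose probability matrix has bounded rank and entries at most $p$, with no eigenvalue gap or identifiability condition.

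**Keywords:** Egonet, Anomaly Detection, Planted Clique, Low-rank Network Models, Linear-time Algorithms.

## 1 Introduction

Networks of trades, messages and hyperlinks are usually large and sparse. A small group whose members are all connected to each other can point to collusion or some other unusual mechanism. A useful method for finding such a group must be sensitive to small groups and must tolerate heterogeneity in the rest of the network. It should also cost little more than reading the data.

Let $A$ be the adjacency matrix of a network with $n$ nodes and edge set $E$. We consider two tasks.

1. Test whether an anomalous clique is present.
2. If it is, output exactly its $m$ nodes.

Sengupta (2018) addressed these tasks by counting edges in the *egonet* of each node, that is, the subgraph spanned by its neighbors. Theorems 3.1 and 3.2 of that paper concern Erdős–Rényi networks with $p\to0$ sufficiently fast and $np\gg\log n$. They state that the test has asymptotic level $\alpha$, and that it flags every clique node with probability tending to one when

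$$\max(n^2p^3,\log n)\ll m^2\ll n^2p. \tag{1}$$

Scanning all egonets directly takes about $n^3p^2$ operations, while the network has about $n^2p$ edges.

Our starting point is the egonet of a *pair* of nodes, which is spanned by their common neighbors. In an Erdős–Rényi network its size is about $np^2$, with fluctuations of order $p\sqrt n$. If both nodes lie in the clique, the size increases by about $m$. Moreover, a random sample of little more than $n/m$ nodes already contains such a pair, so few pairs need to be examined.

The difficulty is centering. In a heterogeneous network, the expected size varies from pair to pair by as much as $np^2$, which can be far larger than $m$. Subtracting a fitted low-rank model removes this variation for most pairs, but it may remove the clique signal too. We show that this does no harm. Either two sampled clique nodes keep a large residual, or the fitted row of a clique node itself exposes the clique.

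We now review related work. Egonets were used for anomaly detection by Akoglu et al. (2010). A later version of Sengupta (2018), by Bhadra and Sengupta, develops the single-node test for inhomogeneous models; our comparisons refer to the 2018 version. Statistical limits for detecting a dense subgraph were obtained by Arias-Castro and Verzelen (2014) and, for inhomogeneous networks, by Bogerd et al. (2021), using exhaustive scans.

Known fast methods use degrees (Kučera, 1995), eigenvectors (Alon et al., 1998) or message passing (Deshpande and Montanari, 2015; Hajek et al., 2018). For a clique, their signal-to-noise ratio is of order $m^2/(np)$, so they operate at the scale $\sqrt{np}$. The same is true of the test of Jin et al. (2023) for degree-corrected models.

Smaller cliques can be found in polynomial time by guessing clique nodes and searching their common neighborhood (Alon et al., 1998), and semidefinite programs tolerate heterogeneous backgrounds (Feige and Krauthgamer, 2000). Polynomial-time solvability at our scale is therefore not the new point. One guessed node followed by a spectral method also reaches the scale $p\sqrt n$, but it must process about $n/m$ whole egonets. Kunisky and Mao (2026) accelerate such schemes at $p=1/2$ by fast matrix multiplication. Their products involve a full $n\times n$ array, which in a sparse network is $1/p$ times larger than the input.

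Our main contribution is to reach the scale $p\sqrt n$, for cliques of size at least $(np)^{1/3}$, in almost linear time and under any background of bounded rank. To our knowledge the running time is new even for Erdős–Rényi networks. Table 1 gives an example.

| Method | Clique size | Operations |
|---|---|---|
| Egonet test, under (1), direct computation | $n^{0.85}$ | $n^{2.8}$ |
| Degrees, eigenvectors, message passing | $n^{0.45}$ | $n^{1.9}$ |
| One guessed node, then eigenvectors, direct computation | $n^{0.40}$ | $n^{2.4}$ |
| This paper, without fast multiplication | $n^{0.425}$ | $n^{1.9}$ |
| This paper, with fast multiplication | $n^{0.40}$ | $n^{1.9}$ |

Table 1: Orders of magnitude, ignoring logarithms, for $p=n^{-0.1}$. The network has about $n^{1.9}$ edges.

Several ingredients are borrowed. Subsampling nodes to speed up clique search appears in Mardia et al. (2020), and counts of common neighbors in Bhaskara et al. (2010). Residuals from a fitted model were used by Miller et al. (2015). Projecting one part of a graph on a subspace learned from another goes back to McSherry (2001), and Valiant (2015) used matrix multiplication to find correlated pairs. For very sparse networks we only apply standard clique listing (see Chiba and Nishizeki, 1985) to a sample.

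Section 2 describes the method and Section 3 states its guarantees. Section 4 applies them to specific network models, and Section 5 is a discussion. All proofs are in the supplementary material.

## 2 The pair egonet method

Let $\mathcal M(r,p)$ be the set of symmetric $n\times n$ matrices with rank at most $r$ and entries in $[0,p]$. The bounds $r$ and $p$ are inputs, and $P\in\mathcal M(r,p)$ is unknown. Section 4 removes the need to know $p$ in the Erdős–Rényi model. We test

$$H_0:\ A_{ij}\sim\text{Bernoulli}(P_{ij})\text{ independently for } i>j$$

against

$$H_1:\ \text{the same, except that }A_{ij}=1\text{ for all distinct }i,j\in\mathcal C,$$

where $\mathcal C$ is an arbitrary unknown set of $m$ nodes.

Write $\ell=\log n$ and $\rho=2r+1$, and let $N(T)$ be the set of common neighbors of the nodes in $T$. The network is given by adjacency lists, and arithmetic operations and random draws have unit cost. The notation $\tilde O$ hides powers of $\ell$. We fix $\omega\in(2,3]$ such that $s\times s$ matrices can be multiplied in $O(s^\omega)$ operations.

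For a matrix $B$, let $\Pi(B)$ be the orthogonal projector onto the column space of $(B^\top B)^{\lceil\ell\rceil}\Omega$, where $\Omega$ is a fresh standard Gaussian matrix with $\rho$ columns. This is the randomized subspace iteration of Halko et al. (2011). The projector is stored as an orthonormal basis.

The test calls the following search, in which $k$ is a guess of $m$.

**Search when $p>n^{-1/6}$.**

(a) Assign each node independently and uniformly to one of $V_1,V_2,V_3$. Form $S$ by keeping each node of $V_2$ with probability $\min(1,\ell/k)$. Form $Y$ by keeping each node of $V_3$ with probability
$$\eta=\min\{1,\ \ell^2(np^2+k)/k^2\}.$$
Put $\kappa=\eta k$.

(b) Compute $\Pi=\Pi(A_{V_1,Y})$. For $u\in S$, let $a_u=(A_{uw})_{w\in Y}$.

(c) Flag every edge $\{u,v\}$ inside $S$ whose *residual egonet size*
$$D_{uv}=a_u^\top a_v-a_u^\top\Pi a_v$$
is at least $\kappa/1000$.

(d) For $u\in S$, let $F_u=\{w\in Y: A_{uw}=1,\ (\Pi a_u)_w\ge1/2\}$. If $|F_u|\ge\kappa/8$, flag $\{u,w\}$ for $\lceil\ell\rceil$ independent uniform choices of $w\in F_u$.

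(e) For each flagged pair $\{u,v\}$, put $N=N(\{u,v\})$ and $\hat A=A_{N,N}\,\Pi(A_{N,N})$. Let $J$ be the set of nodes whose row of $\hat A$ has at least $k/2$ entries that are at least $1/2$. Form a candidate from $u$, $v$ and all nodes of $N$ adjacent to at least half of $J$. Output the first candidate that is a clique with at least $k$ nodes.

**Search when $p\le n^{-1/6}$.** Form $S$ by keeping each node with probability $\min(1,\ell/k)$. List the cliques of $S$ with at most 20 nodes. For the first 20-node clique $T$, output $T\cup N(T)$ if it is a clique with at least $k$ nodes.

With $x=n/k$, define

$$\Psi(k)=\begin{cases}(x+x^2p^2)\min\{x^2p^2,\ x^{\omega-1}\},& p>n^{-1/6},\\[2pt] \max_{3\le j\le6}\ x^jp^{\binom j2-1},& p\le n^{-1/6}.\end{cases}\tag{2}$$

The critical clique size is

$$s_\alpha=\min\Big\{s\ge2:\ \tbinom ns\,p^{\binom s2}\le\alpha\Big\}.\tag{3}$$

> **Algorithm 1: Pair egonet test**
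>
> **Input:** $A$, $\alpha$, $r$, $p$, and the smallest clique size of interest $m_0\ge1$.
>
> 1. Let $k$ run through the powers of two in $(m_0/2,n]$ in decreasing order.
>    - Run the search with guess $k$, abandoning it after $\ell^{30}\{n+|E|+n^2p+\Psi(k)\}$ operations.
>    - If it outputs a clique, extend this greedily to a maximal clique $\hat{\mathcal C}$ and leave the loop.
> 2. Reject $H_0$ if $\hat{\mathcal C}$ was found and $|\hat{\mathcal C}|\ge s_\alpha$.

**Remark 2.1. Cost:** Since $\Psi$ is decreasing, the algorithm uses $\tilde O(n+|E|+n^2p+\Psi(m_0))$ operations on every input. The exponent 30 is a convenient and wasteful choice.

**Remark 2.2. Adaptivity:** The clique size need not be known, and $m_0=1$ is allowed. Under the conditions below, the loop stops when $k$ reaches the order of $m$.

## 3 Theory under low-rank models

Throughout, $r$ and $\alpha\in(0,1)$ are fixed, while $p,P,m$ and $\mathcal C$ may depend on $n$ arbitrarily. "With high probability" means with probability tending to one.

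### 3.1 Statistical guarantees under $H_0$

**Theorem 3.1.** *For every $n$, $p$ and $P\in\mathcal M(r,p)$, Algorithm 1 rejects a true $H_0$ with probability at most $\alpha$.*

**Remark 3.1.** Every rejection comes with a clique that has been checked. The quality of the fitted projector therefore affects power and cost, but never the level.

### 3.2 Statistical guarantees under $H_1$

**Assumption 3.1.** We have $m\ge m_0$, and as $n\to\infty$:

1. $p\to0$ and $m\to\infty$.
2. Whenever $p>n^{-1/6}$, we have $m\ge Kp\sqrt{n\log n}$, where $K$ is a sufficiently large absolute constant.

All lemmas below assume $H_1$ and Assumption 3.1, and $k$ denotes the power of two in $(m/2,m]$.

**Lemma 3.1.** *For large $n$, $s_\alpha\le m$. With high probability, every node outside $\mathcal C$ has fewer than $m/4$ neighbors in $\mathcal C$, and every clique with at least $m/2$ nodes is contained in $\mathcal C$.*

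Let $M$ be obtained from $P$ by setting the whole block $\mathcal C\times\mathcal C$ to one. Subtracting that block of $P$ and adding a block of ones shows that $\operatorname{rank}M\le\rho$. For $u\in V_1\cup V_2$, put
$$\mu_u=(M_{uw})_{w\in Y},\qquad g_u=(I-\Pi)\mu_u,$$
and let $G$ be the matrix with rows $g_u^\top$.

**Lemma 3.2.** *Let $p>n^{-1/6}$. In the search with guess $k$, the following hold with high probability.*

1. *For all distinct $u,v\in S$, we have $|D_{uv}-g_u^\top g_v|\le\kappa/2000$ and $\|\Pi(a_u-\mu_u)\|^2\le\kappa/400$.*
2. *The operator norm of $G$ satisfies $\|G\|^2=O(k\kappa/p)$.*
3. *At least one flagged pair lies inside $\mathcal C$.*
4. *There are $O(\ell^2)$ flagged pairs inside $\mathcal C$, and at most $\ell^3/p$ other flagged pairs.*
5. *Step (e), applied to the first flagged pair inside $\mathcal C$, produces the candidate $\mathcal C$.*

**Remark 3.2.** Part 2 controls the fit only on average. This suffices to limit false flags, but it does not determine what happens to the few clique rows. Part 3 is proved by showing that step (d) succeeds if some sampled clique row is fitted well, and step (c) succeeds if none is.

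**Lemma 3.3.** *In both ranges of $p$, with high probability the search with guess $k$ outputs a clique before it is abandoned.*

**Theorem 3.2.** *Under $H_1$ and Assumption 3.1, with high probability Algorithm 1 rejects $H_0$, returns $\hat{\mathcal C}=\mathcal C$, and uses*
$$\tilde O\big(n+|E|+n^2p+\Psi(m)\big)$$
*operations.*

**Corollary 3.1.** *If $m\ge p\sqrt n$, then $\Psi(m)=O(n^2p+n^3p^2/m^2)$. If also $m\ge(np)^{1/3}$, then*
$$\Psi(m)=O\big(n^2p\cdot\max\{1,\ n^{\frac23(\omega-\frac94)}\}\big),\tag{4}$$
*and $\Psi(m)=O(n^2p)$ in each of the following cases:*

1. *$p\le n^{-1/6}$;*
2. *$m\ge\sqrt n\,p^{3/4}$;*
3. *$p\ge n^{-(3-\omega)/(2\omega)}$.*

**Remark 3.3.** When the average edge probability is comparable to $p$, the input has size of order at least $n+n^2p$. In the three cases the running time is then linear up to logarithms.

Cases 1 and 2 allow $\omega=3$. For $p=n^{-a}$ with any $0<a<1$, they already reach cliques smaller than $\sqrt{np}$ by a power of $n$. With $\omega=2.372$ (Vassilevska Williams et al., 2024), case 3 covers all $p\ge n^{-0.132}$.

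A recent preprint (OpenAI, 2026) shows that every $\omega>9/4$ is admissible. By (4), the cost is then $O(n^{\epsilon}(n+|E|+n^2p))$ for any fixed $\epsilon>0$, at every sparsity, provided that $m\to\infty$ and
$$m\ge\max\{Kp\sqrt{n\log n},\ (np)^{1/3}\}.$$
That preprint is needed only for this last statement, and only when $n^{-1/6}<p<n^{-0.132}$.

## 4 Application to specific network models

Consider first the Erdős–Rényi model with unknown edge probability $p_0$, which is the setting of the theorems of Sengupta (2018). Let $\hat p=|E|/\binom n2$. If $\hat p=0$, do not reject. Otherwise run Algorithm 1 with $r=1$ and with $p$ replaced by
$$\bar p=\min\{1,\ 2^{\lceil\log_2(2\hat p)\rceil}\}.$$

**Corollary 4.1.** *This test has level $\alpha$ for every $n$ and $p_0$. Under $H_1$, suppose that $m\ge m_0$, $p_0\to0$, $m\to\infty$, $m^2=o(n^2p_0)$ and*
$$m\ge5Kp_0\sqrt{n\log n}.$$
*Then, with high probability, $p_0\le\bar p\le5p_0$ and the conclusions of Theorem 3.2 hold with $p=\bar p$.*

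The assumptions of Sengupta (2018) imply these conditions, since (1) and $np_0\gg\log n$ give $m^2\gg np_0^2\log n$. The requirement $m\gg np_0^{3/2}$ is thus lowered by a factor of order $\sqrt{np_0/\log n}$. The inclusion $\mathcal C\subset\hat{\mathcal C}$ becomes an equality, and the level holds in finite samples.

That paper also proposed four heterogeneous models and left their theory to future work. Theorems 3.1 and 3.2 cover their Bernoulli versions. Below, $q$ is the number of communities and $c_i$ is the community of node $i$.

- **Chung–Lu model:** $P_{ij}=\theta_i\theta_j$, so $r=1$.
- **Stochastic blockmodel:** $P_{ij}=b_{c_ic_j}$, so $r=q$.
- **Degree-corrected blockmodel:** $P_{ij}=\theta_ib_{c_ic_j}\theta_j$, so $r=q$.
- **Popularity adjusted blockmodel:** $P_{ij}=\theta_{ic_j}\theta_{jc_i}$. Each of the $q^2$ blocks has rank at most one, so $r=q^2$.

The communities are never estimated. They may be very unbalanced or statistically undetectable, and the clique may be placed among them in any way.

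## 5 Discussion

Egonets of sampled pairs give a test that is cheaper than a direct scan of all single-node egonets and is guaranteed to find smaller cliques. In sparse networks, $\sqrt{np}$ is not a barrier for nearly linear-time methods, even under an unknown low-rank background.

We prove no computational lower bound, and we do not claim that (1) is necessary for the original test. Our constants are not tuned for practice, and we report no experiments. The bounds depend on the largest edge probability, so they are weak for networks with a few extreme hubs. Replacing this maximum by a quantity local to the clique is a natural next step.

## Supplementary material

We use Chernoff bounds for sums of Bernoulli variables without comment, together with the following three facts.

**Bernstein's inequality** (Tropp, 2012, Theorem 1.6). Let $X_j$ be independent centered $d_1\times d_2$ matrices with $\|X_j\|\le b$. Suppose that $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$ are at most $\nu$. Then
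$$\mathbb P\Big[\big\|\textstyle\sum X_j\big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\dfrac{t^2}{2\nu+2bt/3}\Big).$$
In particular, if $d_1,d_2\le n$, then with probability at least $1-2n^{-5}$,
$$\big\|\textstyle\sum X_j\big\|\le4(\sqrt{\nu\ell}+b\ell).\tag{5}$$

**Hoeffding's inequality.** If $\varepsilon$ has independent centered Bernoulli coordinates and $z$ is fixed, then with probability at least $1-2n^{-8}$,
$$|\varepsilon^\top z|\le2\sqrt\ell\,\|z\|.\tag{6}$$

**Subspace iteration** (Halko et al., 2011). Let $B$ have more than $\rho$ and at most $n$ columns, and let $\sigma$ be its $(\rho+1)$th largest singular value. With high probability, uniformly in $B$,
$$\|B(I-\Pi(B))\|\le2\sigma.\tag{7}$$

We include the short argument for (7). Put $h=\lceil\ell\rceil$ and $H=(B^\top B)^h$. Let the columns of $U$ be the top $\rho$ right singular vectors of $B$, and let $X=I-\Omega(U^\top\Omega)^{-1}U^\top$. Since $U^\top\Omega$ is a standard Gaussian matrix of fixed size, $\|X\|\le n$ with high probability. Also $U^\top X=0$, so $\|HX\|\le n\sigma^{2h}$. For a unit vector $z$ orthogonal to the columns of $H\Omega$, Jensen's inequality gives
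$$\|Bz\|^{2h}\le z^\top Hz=z^\top HXz\le n\sigma^{2h}.$$
As $n^{1/(2h)}\le\sqrt e<2$, (7) follows.

### Proof of Lemma 3.1

If $p>n^{-1/6}$, then $m\ge n^{1/3}$. Otherwise $\log(1/p)\ge\ell/6$ and $m\to\infty$. In both cases $m\log(1/p)/\ell\to\infty$. Hence $\binom nmp^{\binom m2}\le(np^{(m-1)/2})^m\to0$, and $s_\alpha\le m$ for large $n$.

Let $j=\lceil m/4\rceil$. The probability that some node outside $\mathcal C$ has at least $j$ neighbors in $\mathcal C$ is at most $n(4ep)^{j}\to0$. The probability that some $j$-node clique is disjoint from $\mathcal C$ is at most $(np^{(j-1)/2})^j\to0$.

Outside these two events, a clique containing a node not in $\mathcal C$ has fewer than $m/4$ nodes in $\mathcal C$ and fewer than $m/4$ outside it. $\square$

### Proof of Lemma 3.2

Here $k\ge n^{1/3}/2$, so $\kappa\ge\ell^2$ for large $n$. Since $k\le m<2k$, with high probability
$$\kappa/4\le|\mathcal C\cap Y|\le\kappa,\qquad|Y|\le\eta n,\tag{8}$$
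$$\ell/4\le|\mathcal C\cap S|\le\ell,\qquad|S|\le\ell n/k.\tag{9}$$
Put $\zeta=\eta(np^2+k)$. Under (8), $\|g_u\|^2\le\|\mu_u\|^2\le\zeta$ for every $u\in V_1\cup V_2$. By the definition of $\eta$ and Assumption 3.1, for large $n$,
$$\frac{\kappa^2}{\ell\zeta}=\frac{k\kappa}{\ell(np^2+k)}=\min\Big\{\ell,\ \frac{k^2}{\ell(np^2+k)}\Big\}\ge\frac{K^2}5.\tag{10}$$

**Proof of 1.** Condition on the sets in step (a) and on $\Pi$, and assume (8). The projector uses only edges between $V_1$ and $Y$. The vectors $\varepsilon_u=a_u-\mu_u$, $u\in S$, are therefore independent, with independent centered Bernoulli coordinates of variance at most $p$. We have
$$D_{uv}-g_u^\top g_v=\varepsilon_u^\top g_v+g_u^\top\varepsilon_v+\varepsilon_u^\top\varepsilon_v-(\Pi\varepsilon_u)^\top(\Pi\varepsilon_v).$$
By (6), each of the first two terms is at most $2\sqrt{\ell\zeta}$ in absolute value. The third is a sum of independent centered variables bounded by one, with total variance at most $|Y|p^2\le\zeta$. By (5), its absolute value is at most $4\sqrt{\ell\zeta}+4\ell$. Applying (6) to an orthonormal basis of the range of $\Pi$ gives $\|\Pi\varepsilon_u\|^2\le4\rho\ell=o(\kappa)$.

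By a union bound, these estimates hold for all $u,v$ with high probability. By (10), the total error is at most $8\sqrt5\,\kappa/K+o(\kappa)$. This is below $\kappa/2000$ when $K$ is large.

**Proof of 2.** We first bound the residuals of the rows in $V_1$. By (5), with high probability,
$$\Delta:=\|A_{V_1,Y}-M_{V_1,Y}\|=O(\sqrt{np\ell}).$$
Since $\operatorname{rank}M\le\rho$, the $(\rho+1)$th singular value of $A_{V_1,Y}$ is at most $\Delta$. Thus (7) gives
$$\|M_{V_1,Y}(I-\Pi)\|\le3\Delta.\tag{11}$$

To transfer this to all rows, condition only on $V_3$ and $Y$, and assume (8). For $u\notin V_3$, the indicators $\xi_u$ of $u\in V_1$ are independent fair coins. Put
$$\Sigma=\sum_{u\notin V_3}\mu_u\mu_u^\top,\qquad\lambda=400\ell\zeta,\qquad z_u=(\Sigma+\lambda I)^{-1/2}\mu_u.$$
Then $\|z_u\|^2\le1/(400\ell)$ and $\sum z_uz_u^\top\preceq I$. We apply (5) to $\sum(\xi_u-\frac12)z_uz_u^\top$ with $b=\nu=1/(400\ell)$. With high probability this sum has norm at most $1/4$, so
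$$\sum_{u\in V_1}\mu_u\mu_u^\top\succeq\tfrac12\Sigma-\tfrac14(\Sigma+\lambda I).$$
Equivalently, $\Sigma\preceq4M_{V_1,Y}^\top M_{V_1,Y}+\lambda I$. Multiplying by $I-\Pi$ on both sides and using (11), we obtain
$$\|G\|^2\le36\Delta^2+\lambda=O(\ell(np+k)).$$
Finally, (10) gives $k\kappa\ge\ell(np^2+k)\ge p\,\ell(np+k)$, which proves the claim.

**Proof of 3.** Call $u$ *well fitted* if $\|g_u\|^2<\kappa/200$, and *poorly fitted* otherwise. Assume (8), (9), part 1 and $p\le0.1$. For a well fitted $u\in S$,
$$\|\Pi a_u-\mu_u\|^2=\|\Pi\varepsilon_u-g_u\|^2\le3\kappa/200.$$
Consequently,
$$\#\{w\in Y:\ |(\Pi a_u)_w-M_{uw}|\ge0.4\}<\kappa/10.\tag{12}$$
There are two cases.

*Some $u\in\mathcal C\cap S$ is well fitted.* We have $A_{uw}=M_{uw}=1$ for $w\in\mathcal C\cap Y$, and $M_{uw}\le0.1$ for all other $w\in Y$. By (12), $F_u$ contains at least $\kappa/4-\kappa/10>\kappa/8$ clique nodes and fewer than $\kappa/10$ other nodes. Step (d) then flags a pair inside $\mathcal C$ with probability at least $1-2^{-\ell}$.

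*Every $u\in\mathcal C\cap S$ is poorly fitted.* The corresponding vectors $g_u$ number at least $\ell/4\to\infty$, and they lie in a subspace of dimension at most $\rho$. The unit sphere of this subspace can be covered by a bounded number of sets of diameter one. Hence two of the vectors, say $g_u$ and $g_v$, make an angle of at most $\pi/3$, and $g_u^\top g_v\ge\kappa/400$. By part 1, $D_{uv}\ge\kappa/500$. Since $u$ and $v$ are adjacent, step (c) flags them.

**Proof of 4.** As $\operatorname{rank}G\le\rho$,
$$\sum_u\|g_u\|^2\le\rho\|G\|^2,\qquad\sum_{u,v}(g_u^\top g_v)^2\le\rho\|G\|^4.$$
Call a pair *aligned* if $g_u^\top g_v\ge\kappa/2000$. By part 2, there are $O(k/p)$ poorly fitted nodes and $O(k^2/p^2)$ aligned pairs.

Condition on $V_1,V_2,V_3,Y$ and $\Pi$. This fixes the poorly fitted nodes and the aligned pairs. It does not affect the sampling of $S$ or the edges inside $V_2$. The expected number of poorly fitted nodes in $S$ is then $O(\ell/p)$. The expected number of aligned pairs that lie in $S$, are adjacent, and are not inside $\mathcal C$ is
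$$O(k^2/p^2)\cdot(\ell/k)^2\cdot p=O(\ell^2/p).$$

By part 1, step (c) flags only aligned pairs. By (12), a well fitted node $u\in S\setminus\mathcal C$ has $|F_u|<\kappa/10$. So step (d) acts only on poorly fitted nodes and on the at most $\ell$ nodes of $\mathcal C\cap S$. Markov's inequality now gives the bound $\ell^3/p$. The bound for pairs inside $\mathcal C$ follows from (9).

**Proof of 5.** Since $np^2\ge n^{2/3}$, with high probability all pairs satisfy
$$|N(\{u,v\})|\le\begin{cases}m+2np^2,&\{u,v\}\subset\mathcal C,\\ 2(np^2+mp),&\text{otherwise.}\end{cases}\tag{13}$$
Fix $\{u,v\}\subset\mathcal C$ and condition on the edges at $u$ and $v$. This determines $N$, which contains $\mathcal C'=\mathcal C\setminus\{u,v\}$. The edges inside $N$ keep their original law. By (5), allowing one for the diagonal, with probability at least $1-2n^{-5}$,
$$\Delta':=\|A_{N,N}-M_{N,N}\|\le1+4\big(\sqrt{|N|p\ell}+\ell\big).$$
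By a union bound, this holds for all pairs in $\mathcal C$ with high probability, and hence for the flagged one. With (13) and Assumption 3.1 it gives
$$\Delta'^2=O(np^3\ell+m\ell+\ell^2)=o(m^2).$$

By (7), $\|\hat A-M_{N,N}\|\le3\Delta'$. This difference has rank at most $2\rho$, so its squared Frobenius norm is $o(m^2)$. Thus only $o(m^2)$ entries of $\hat A$ are in error by $0.4$ or more.

Recall that $m/4<k/2\le m/2$. For large $n$, every node in the symmetric difference of $J$ and $\mathcal C'$ therefore has at least $m/4$ such errors in its row. So this symmetric difference has $o(m)$ nodes. It follows that $|J|=m-o(m)$, and that each node of $\mathcal C'$ has $m-o(m)$ neighbors in $J$. By Lemma 3.1, each node outside $\mathcal C$ has at most $m/4+o(m)$ neighbors in $J$. The candidate is exactly $\mathcal C$. $\square$

### Proof of Lemma 3.3

Let $x=n/k$. After the adjacency lists are sorted, an adjacency query costs $O(\ell)$. Note that $m^2=O(|E|)$ under $H_1$.

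**The case $p>n^{-1/6}$.** By parts 3 and 5 of Lemma 3.2, the search outputs a clique if it is allowed to finish. It remains to count operations.

Steps (a), (b) and (d), and all the terms $a_u^\top\Pi a_v$ in step (c), cost $\tilde O(n+|E|)$. This is because $\Pi$ has bounded rank and fitted values are needed only on edges.

By (8) and (9), $|S|\le\ell x$ and $|Y|\le\ell^2(x+x^2p^2)$. The counts $a_u^\top a_v$ can be computed in two ways.

- For each $w\in Y$, list all pairs of its neighbors in $S$. Given the sampled sets, the expected number of these pairs is $O(|\mathcal C\cap S|^2+|S|^2p^2)$. By Markov's inequality, the total cost is $\tilde O(n+|E|+|Y|x^2p^2)$ with high probability.
- Multiply $A_{S,Y}$ by its transpose, in square blocks of side $\lceil\ell x\rceil$. This costs $\tilde O(x^\omega+|Y|x^{\omega-1})$.

The search uses the way that attains the minimum in (2), at cost $\tilde O(n+|E|+\Psi(k))$.

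Step (e) costs $\tilde O(n+|N|^2)$ per flagged pair. By part 4 of Lemma 3.2 and (13), its total cost is
$$\tilde O\Big(\frac{n+(np^2+mp)^2}{p}+(m+np^2)^2\Big)=\tilde O(n^2p+m^2).$$

**The case $p\le n^{-1/6}$.** With high probability $20\le|\mathcal C\cap S|\le3\ell$. Condition on such a set $\mathcal C\cap S$.

The probability that some node outside $\mathcal C$ has seven neighbors in $\mathcal C\cap S$ is at most $n(3\ell p)^7\to0$. The probability of a 14-node clique disjoint from $\mathcal C$ is at most $n^{14}p^{91}\to0$. Outside these events, a clique in $S$ containing a node not in $\mathcal C$ has at most $6+13=19$ nodes. So every 20-node clique $T\subset S$ lies in $\mathcal C$ and satisfies $T\cup N(T)=\mathcal C$, and at least one exists.

The listing starts from single nodes and stores $N(T)\cap S$ with each clique $T$. To pass to $T\cup\{v\}$, it tests each stored node for adjacency to $v$. The cost is $O(\ell(n+|E|+Q))$, where $Q$ counts the $j$-node subsets of $S$, $3\le j\le20$, that miss at most one edge.

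Classify these subsets by their number $h$ of nodes outside $\mathcal C$.

- If $h=j$, their expected number is $O(\ell^{20}x^jp^{\binom j2-1})$.
- If $1\le h<j$, at least $\binom h2+h-1\ge\binom h2$ random edges must be present. Their expected number is $O(\ell^{20}x^hp^{\binom h2})$.
- If $h=0$, there are $O(\ell^{20})$ of them.

Passing from $j$ to $j+1$ multiplies $x^jp^{\binom j2-1}$ by $xp^j$, which is at most one for $j\ge6$. Hence $\mathbb EQ=O(\ell^{20}(n+n^2p+\Psi(k)))$, and Markov's inequality bounds $Q$.

In both cases the suppressed logarithmic factors are $o(\ell^{30})$, so the search finishes within its allowance. $\square$

### Proof of Theorem 3.1

A rejection implies that the network contains a clique with $s_\alpha$ nodes. Under $H_0$, a fixed set of $s_\alpha$ nodes is a clique with probability at most $p^{\binom{s_\alpha}2}$. A union bound and (3) complete the proof. $\square$

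### Proof of Theorem 3.2

By Lemma 3.3, with high probability the loop ends no later than the guess $k\in(m/2,m]$. The clique found then has more than $m/2$ nodes, and so does its maximal extension $\hat{\mathcal C}$. Lemma 3.1 gives $\hat{\mathcal C}\subset\mathcal C$, and maximality gives $\hat{\mathcal C}=\mathcal C$. Since $s_\alpha\le m$, the test rejects.

There are $O(\ell)$ guesses, and each guess $k'$ that is used satisfies $\Psi(k')\le\Psi(m/2)=O(\Psi(m))$. The greedy extension costs $\tilde O(n+|E|)$. $\square$

### Proof of Corollary 3.1

Let $x=n/m$, so that $x\le\sqrt n/p$. The condition $m\ge(np)^{1/3}$ is equivalent to $x^3p^2\le n^2p$.

If $p\le n^{-1/6}$, then $xp^4\le\sqrt n\,p^3\le1$, so $\Psi(m)=\max(x^3p^2,x^4p^5)$. Here $x^4p^5\le n^2p$ and $x^3p^2\le n^3p^2/m^2$. All claims follow in this range.

If $p>n^{-1/6}$, then $x+x^2p^2\le2n$, so $\Psi(m)\le2n^3p^2/m^2$. Also $\Psi(m)\le x^3p^2+x^4p^4$, which is at most $2n^2p$ in case 2. Finally,
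$$\frac{\Psi(m)}{n^2p}\le\frac{2n(\sqrt n/p)^{\omega-1}}{n^2p}=2n^{(\omega-3)/2}p^{-\omega}.$$
This is at most 2 in case 3, and at most $2n^{\frac23(\omega-\frac94)}$ for every $p>n^{-1/6}$. $\square$

### Proof of Corollary 4.1

Under $H_0$, condition on $|E|$. This fixes $\bar p$ and $s_\alpha$, and the network is uniform among graphs with $|E|$ edges. Any $j$ specified pairs are then all edges with probability at most $\hat p^{\,j}\le\bar p^{\,j}$. The proof of Theorem 3.1 applies conditionally.

Under $H_1$, we have $\mathbb E\hat p=p_0+O(m^2/n^2)=(1+o(1))p_0$ and $\operatorname{Var}\hat p=O(p_0/n^2)=o(p_0^2)$. So with high probability $\bar p$ is one of the at most three powers of two in $[p_0,5p_0]$. Each of these deterministic values satisfies Assumption 3.1. Theorem 3.2 and a union bound over them finish the proof. $\square$

## References

Akoglu, L., McGlohon, M., and Faloutsos, C. (2010). OddBall: Spotting anomalies in weighted graphs. In *PAKDD*, pages 410–421.

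Alon, N., Krivelevich, M., and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 13:457–466.

Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Annals of Statistics*, 42:940–969.

Bhadra, S. and Sengupta, S. Detecting and localizing anomalous cliques in inhomogeneous networks using egonets. Revised version of arXiv:1807.08925.

Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., and Vijayaraghavan, A. (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*.

Bogerd, K., Castro, R. M., van der Hofstad, R., and Verzelen, N. (2021). Detecting a planted community in an inhomogeneous random graph. *Bernoulli*, 27. arXiv:1909.03217.

Chiba, N. and Nishizeki, T. (1985). Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 14:210–223.

Deshpande, Y. and Montanari, A. (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 15:1069–1128.

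Feige, U. and Krauthgamer, R. (2000). Finding and certifying a large hidden clique in a semirandom graph. *Random Structures & Algorithms*, 16:195–208.

Hajek, B., Wu, Y., and Xu, J. (2018). Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *Journal of Applied Probability*, 55:325–352.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53:217–288.

Jin, J., Ke, Z. T., Turner, P., and Zhang, A. R. (2023). Phase transition for detecting a small community in a large network. arXiv:2303.05024.

Kučera, L. (1995). Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 57:193–212.

Kunisky, D. and Mao, S. (2026). Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780.

Mardia, J., Asi, H., and Chandrasekher, K. A. (2020). Finding planted cliques in sublinear time. arXiv:2004.12002.

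McSherry, F. (2001). Spectral partitioning of random graphs. In *FOCS*.

Miller, B. A., Beard, M. S., Wolfe, P. J., and Bliss, N. T. (2015). A spectral framework for anomalous subgraph detection. *IEEE Transactions on Signal Processing*, 63:4191–4206.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Sengupta, S. (2018). Anomaly detection in static networks using egonets. arXiv:1807.08925.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2).

Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. (2024). New bounds for matrix multiplication: from alpha to omega. In *SODA*. arXiv:2307.07970.
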